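\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newenvironment{proof}{\medskip\noindent{\bf Proof.}\ }{\hspace*{\fill}$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cH}{{\cal H}}
\newcommand{\Sh}{{\cal S}_H}

\begin{document}
\title{A Short Convergence Proof for the\\ Stochastic Quasi-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic quasi-Newton method of Byrd, Hansen, Nocedal and Singer converges at the rate $O(1/k)$ on strongly convex problems. The laborious step in the proof is to bound the eigenvalues of the limited memory BFGS matrices. In this paper, we show that this step requires no estimates. The update ignores the lengths of the correction pairs, so the matrices range over a compact set of positive definite matrices. A sign argument then gives the convergence bound for the method, in its original form and at every iteration. It also closes a gap in the original induction. For general Newton-like iterations the stated constant can fail during an initial phase, and we give a sharp condition that excludes this.
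\end{abstract}

\section{Introduction}

A stochastic gradient method can be given curvature information by multiplying each sampled gradient by a quasi-Newton matrix. These matrices are built from random data, and a convergence proof has to show that they neither blow up nor become singular. This is usually done by following traces and determinants, or the norms of a matrix and of its inverse, through the updates. Our goal is to dispense with these calculations.

We consider the problem
\begin{equation}\label{prob}
  \min_{w\in\R^n} F(w)=\frac1N\sum_{i=1}^N f_i(w),
\end{equation}
with minimizer $w^*$, and iterations of the form
\begin{equation}\label{iter}
  w^{k+1}=w^k-\frac{\beta}{k}\,H_k g^k ,\qquad k=1,2,\ldots,
\end{equation}
where $w^1$ is given and $g^k$ is an unbiased estimate of $\nabla F(w^k)$. In the stochastic quasi-Newton (SQN) method of Byrd, Hansen, Nocedal and Singer \cite{BHNS}, $H_k$ is a limited memory BFGS matrix. Their main result \cite[Corollary 3.3]{BHNS} assumes that the sampled Hessians have eigenvalues between $\lambda>0$ and $\Lambda$, and that the second moment of $g^k$ is at most $\gamma^2$. It asserts that the eigenvalues of all $H_k$ lie between two positive constants $\mu_1$ and $\mu_2$, and that for $\beta>1/(2\mu_1\lambda)$ and all $k\ge1$,
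\begin{equation}\label{main}
  \E[F(w^k)-F(w^*)]\le Q(\beta)/k ,
\end{equation}
where
\begin{equation}\label{Q}
  Q(\beta)=\max\left\{\frac{\Lambda\mu_2^2\beta^2\gamma^2}{2(2\mu_1\lambda\beta-1)},\ F(w^1)-F(w^*)\right\}.
\end{equation}
We prove this result in full, and without the second entry of the maximum. The tools are the extreme value theorem, Taylor's theorem and Jensen's inequality.

The bound \eqref{main} is also stated in \cite[Theorem 3.2]{BHNS} for arbitrary matrices $H_k$ and arbitrary eigenvalue bounds $\mu_1\le\mu_2$. That statement needs a correction. If the second moment bound is imposed at every point of $\R^n$, no strongly convex function satisfies it \cite{Nguyen}. If it is imposed along the iterates, which is how it is used, then \eqref{main} can be false when both $\Lambda\mu_2^2<4\lambda\mu_1^2$ and $k<2\mu_1\lambda\beta+1$. We prove \eqref{main} in every other case, and up to a factor of $4$ in this one.

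The paper has six sections. Section~\ref{method} recalls the method, and section~\ref{analysis} contains the entire convergence proof. Section~\ref{constants} supplies explicit constants and the counterexample. Earlier proofs are discussed in section~\ref{related}, and section~\ref{final} closes with some remarks.

\bigskip\noindent\emph{Notation.} Norms are Euclidean. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. We write $\phi_k=\E[F(w^k)-F(w^*)]$. Results in \cite{BHNS} are numbered as in the arXiv version.

\section{The stochastic quasi-Newton method}\label{method}

The SQN method is the iteration \eqref{iter} with the following choices. The vector $g^k$ is the average of $\nabla f_i(w^k)$ over a mini-batch of fixed size, drawn uniformly and independently of the past. The iterations are grouped in blocks of length $L$, and $\bar w_t$ is the mean of the iterates in block $t$. At the end of each block after the first, the method draws a nonempty sample $\Sh\subseteq\{1,\ldots,N\}$ and stores the correction pair
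\begin{equation}\label{pair}
  s_t=\bar w_t-\bar w_{t-1},\qquad y_t=A_ts_t,\qquad
  \mbox{where}\quad A_t=\frac1{|\Sh|}\sum_{i\in\Sh}\nabla^2f_i(\bar w_t).
\end{equation}
A pair with $s_t=0$, for which the update is undefined, is not stored.

While no pair is available, $H_k=I$. Otherwise, the method retains at most $M$ of the latest pairs, which we renumber $(s_1,y_1),\ldots,(s_m,y_m)$. The matrix $H_k$ is obtained by starting from
\begin{equation}\label{init}
  H=\frac{s_m^Ty_m}{y_m^Ty_m}\,I
\end{equation}
and applying, for each of the $m$ pairs $(s,y)$ in turn, the BFGS update
\begin{equation}\label{bfgs}
  H^+=(I-\rho sy^T)H(I-\rho ys^T)+\rho ss^T,\qquad \rho=\frac1{s^Ty}.
\end{equation}

\section{Convergence Analysis}\label{analysis}

We work under the curvature hypothesis of \cite{BHNS}, except that the inequalities need not be strict.

\bigskip\noindent\textbf{Assumptions 1}

\noindent\emph{(1) $F$ is twice continuously differentiable.}

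\smallskip\noindent\emph{(2) There are constants $0<\lambda\le\Lambda$ such that, for every $w$ and every nonempty $\Sh$, the sampled Hessian $|\Sh|^{-1}\sum_{i\in\Sh}\nabla^2f_i(w)$ belongs to}
\[
  \cA=\{A=A^T:\ \lambda I\preceq A\preceq\Lambda I\}.
\]

We begin with the eigenvalues of the quasi-Newton matrices.

\begin{lem}\label{lem}
Under Assumptions~1 there are constants $0<\mu_1\le\mu_2$, depending only on $n,M,\lambda,\Lambda$, such that the SQN matrices satisfy
\begin{equation}\label{mu}
  \mu_1I\preceq H_k\preceq\mu_2I,\qquad k=1,2,\ldots
\end{equation}
\end{lem}

\begin{proof}
Fix $1\le m\le M$. Regard the result of \eqref{init}--\eqref{bfgs} as a function $\cH$ of arbitrary matrices $A_1,\ldots,A_m\in\cA$ and nonzero vectors $s_1,\ldots,s_m$, with $y_j=A_js_j$. All denominators are positive, so $\cH$ is continuous.

The matrix $\cH$ is positive definite. Indeed, \eqref{init} is positive definite, and each update preserves this property because
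\begin{equation}\label{form}
  x^TH^+x=u^THu+\rho(s^Tx)^2,\qquad u=x-\rho(s^Tx)y,
\end{equation}
where either the last term is positive or $u=x$.

Neither \eqref{init} nor \eqref{bfgs} changes when a pair $(s_j,y_j)$ is multiplied by a positive number, so we may take $\|s_j\|=1$. Then $x^T\cH x$ is a positive continuous function on the compact set
\[
  A_j\in\cA,\quad \|s_j\|=1\quad(j=1,\ldots,m),\qquad \|x\|=1 .
\]
It therefore has a positive minimum and a finite maximum. Choose $\mu_1>0$ and $\mu_2$ to enclose these values for $m=1,\ldots,M$, and also the value $1$, which accounts for $H_k=I$.
\end{proof}

We next derive the rate. Here \eqref{iter} may be any Newton-like iteration with symmetric matrices $H_k$, and $F$ need not be a finite sum.

\bigskip\noindent\textbf{Assumptions 2}

\noindent\emph{(1) $F$ is twice continuously differentiable and $\nabla^2F(w)\in\cA$ for all $w$.}

\smallskip\noindent\emph{(2) The history ${\cal F}_k$ before $g^k$ is drawn determines $w^k$ and $H_k$, and $\E[g^k\mid{\cal F}_k]=\nabla F(w^k)$.}

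\smallskip\noindent\emph{(3) There is a constant $\gamma$ such that}
\begin{equation}\label{moment}
  \E\|g^k\|^2\le\gamma^2,\qquad k=1,2,\ldots
\end{equation}

\begin{thm}\label{thm}
Let the iteration \eqref{iter} satisfy Assumptions~2 and \eqref{mu}, with $0<\mu_1\le\mu_2$. Suppose that $a=2\mu_1\lambda\beta>1$, and let
\[
  q=\frac{\Lambda\mu_2^2\beta^2\gamma^2}{2(a-1)}
\]
be the first entry of the maximum in \eqref{Q}. Then $\phi_k\le q/k$

\smallskip\noindent
{\rm(i)} for all $k\ge1$, if $\Lambda\mu_2^2\ge4\lambda\mu_1^2$, and in particular if $\mu_2\ge2\mu_1$;

\smallskip\noindent
{\rm(ii)} for all $k\ge a+1$, without any further condition.
\end{thm}

\begin{proof}
By Taylor's theorem, with $r=\|w-w^*\|$,
\[
  F(w)-F(w^*)\le\|\nabla F(w)\|\,r-\frac\lambda2r^2\le\frac{\|\nabla F(w)\|^2}{2\lambda}.
\]
Together with Jensen's inequality, this gives
\begin{equation}\label{pl}
  0\le2\lambda\phi_k\le\E\|\nabla F(w^k)\|^2\le\gamma^2 .
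\end{equation}
Applying Taylor's theorem to the step \eqref{iter}, conditioning on ${\cal F}_k$, and using \eqref{mu} and then \eqref{moment}--\eqref{pl}, we obtain
\begin{align}
  \phi_{k+1}&\le\phi_k-\frac{\beta\mu_1}{k}\,\E\|\nabla F(w^k)\|^2
        +\frac{\Lambda\mu_2^2\beta^2}{2k^2}\,\E\|g^k\|^2\label{descent}\\
    &\le\Big(1-\frac ak\Big)\phi_k+\frac{(a-1)q}{k^2}.\label{rec}
\end{align}
Since $1/(k+1)\ge(k-1)/k^2$, it follows that
\[
  \phi_{k+1}-\frac q{k+1}\le\Big(1-\frac ak\Big)\Big(\phi_k-\frac qk\Big).
\]
Thus, once $\phi_k\le q/k$ holds at an index $k\ge a$, it holds at all later ones.

(i) The hypothesis and \eqref{pl} give, for every $k$,
\[
  q\ge\frac{a^2}{a-1}\cdot\frac{\gamma^2}{2\lambda}\ge(a+1)\phi_k .
\]
Hence the bound holds for all $k\le a+1$, and this range contains $\lceil a\rceil$.

(ii) Let $k=\lceil a\rceil\ge2$ and $\theta=(a-1)/(k-1)$. At index $k-1$ the first term of \eqref{rec} is nonpositive, so $\phi_k\le\theta q/(k-1)$. Since $k-a=(k-1)(1-\theta)\ge0$, inequality \eqref{rec} at index $k$ yields
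\[
  k\phi_{k+1}\le q\,\theta\Big(2-\frac1k-\theta\Big)\le q\Big(1-\frac1{2k}\Big)^2\le\frac{qk}{k+1}.
\]
This is the bound at $\lceil a\rceil+1$, the first index in the stated range.
\end{proof}

Because $\mu_2$ may be replaced by $2\mu_2$, part (i) also shows that $\phi_k\le4q/k$ for all $k\ge1$ in every case. The result for the SQN method needs only part (i).

\begin{cor}\label{cor}
Suppose that Assumptions~1 hold. There are constants $0<\mu_1\le\mu_2$, depending only on $n,M,\lambda,\Lambda$, such that the SQN method satisfies $\|H_k^{-1}\|\le1/\mu_1$ and $\|H_k\|\le\mu_2$, and such that, whenever $\beta>1/(2\mu_1\lambda)$ and \eqref{moment} holds,
\[
  \E[F(w^k)-F(w^*)]\le\frac{\Lambda\mu_2^2\beta^2\gamma^2}{2(2\mu_1\lambda\beta-1)\,k}\le\frac{Q(\beta)}k
  \qquad\mbox{for all }k\ge1 .
\]
\end{cor}

\begin{proof}
Take the constants of Lemma~\ref{lem}, increasing $\mu_2$ if necessary so that $\mu_2\ge2\mu_1$. The choice $\Sh=\{1,\ldots,N\}$ shows that $\nabla^2F(w)\in\cA$, and each mini-batch is drawn independently after $w^k$ and $H_k$ are formed. Hence Assumptions~2 hold and Theorem~\ref{thm}(i) applies.
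\end{proof}

\section{The Constants}\label{constants}

The convergence proof is now complete. In this section we examine the constants that appear in it.

\subsection{Explicit Eigenvalue Bounds}\label{explicit}

Like the corresponding statement in \cite{BHNS}, Lemma~\ref{lem} asserts only that $\mu_1$ and $\mu_2$ exist. If values are wanted, they can be read from \eqref{form}, and they do not depend on the dimension. Let $\kappa=\Lambda/\lambda$.

\begin{lem}\label{lem2}
Under Assumptions~1, every SQN matrix built from at least one pair satisfies
\[
  \frac1{(M+1)\Lambda}\,I\preceq H_k\preceq\frac{\kappa^M}{\lambda}\,I .
\]
\end{lem}

\begin{proof}
Consider one update, with $y=As$ and $A\in\cA$, and put $v=x-u$ in \eqref{form}. Since $A^{-1}v=\rho(s^Tx)s$ and $s^Tu=0$,
\[
  x^TH^+x=u^THu+v^TA^{-1}v,\qquad x^TA^{-1}x=u^TA^{-1}u+v^TA^{-1}v .
\]
Suppose that $\ell^{-1}I\preceq H\preceq hI$, where $\ell>0$ and $h\Lambda\ge1$. Then $H\preceq h\Lambda A^{-1}$, and
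\[
  \frac{\|x\|^2}{\ell+\Lambda}\le\frac{\|u\|^2}{\ell}+\frac{\|v\|^2}{\Lambda}
  \le x^TH^+x\le h\Lambda\,x^TA^{-1}x\le h\kappa\|x\|^2,
\]
the first step being the Cauchy--Schwarz inequality. So an update replaces $(\ell,h)$ by $(\ell+\Lambda,h\kappa)$. The scalar in \eqref{init} equals $y_m^TA_m^{-1}y_m/y_m^Ty_m$, so we may start from $(\ell,h)=(\Lambda,1/\lambda)$. There are at most $M$ updates.
\end{proof}

Corollary~\ref{cor} therefore holds with
\[
  \mu_1=\min\Big\{1,\frac1{(M+1)\Lambda}\Big\},\qquad \mu_2=\max\Big\{1,\frac{\kappa^M}{\lambda}\Big\}.
\]
Here $\mu_2/\mu_1\ge M+1\ge2$, so $\mu_2$ does not have to be increased.

\subsection{The Early Iterations}

The induction in \cite[Theorem 3.2]{BHNS} multiplies the inequality $\phi_k\le Q(\beta)/k$ by $1-a/k$, which is negative for $k<a$. The following example shows that \eqref{main} can really fail for a general Newton-like iteration, and that the number $4$ in Theorem~\ref{thm}(i) cannot be lowered.

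Let $n=1$ and $H_k=1$, and let $\beta$ be a positive integer. With $\xi$ a uniform random sign, define
\[
  \sigma(w)=\max\{0,\,1-2^\beta|w|\},\qquad f(w,\xi)=\frac{w^2}2-\xi\int_0^w\sigma(z)\,dz .
\]
Then $F(w)=\E f(w,\xi)=w^2/2$. Independent signs $\xi^k$ give $g^k=w^k-\xi^k\sigma(w^k)$ and
\[
  w^{k+1}=\Big(1-\frac\beta k\Big)w^k+\frac\beta k\,\xi^k\sigma(w^k).
\]
Start from $w^1=2^{-\beta}$. By induction, for $k\le\beta$ we have $|w^k|=2^{-\beta}\binom{\beta-1}{k-1}\in[2^{-\beta},1]$ and $\sigma(w^k)=0$. Consequently $w^{\beta+1}=0$ and $|w^{\beta+2}|=\beta/(\beta+1)$. Each later iterate is a convex combination of two points of $[-1,1]$. All iterates thus lie in this interval, on which the second moment of the stochastic gradient is
\[
  w^2+\sigma(w)^2\le w^2+(1-|w|)^2\le1 .
\]
We may therefore take $\gamma=1$.

Fix $\mu_1\in(\frac12,1)$. Choose $\lambda<1<\Lambda$ and $\mu_2>1$ so close to $1$ that $\Lambda\mu_2^2<2\mu_1\lambda$. Then $a>1$, and the bounds on $\nabla^2F$ and $H_k$ hold strictly. However, as $\beta\to\infty$,
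\[
  \phi_{\beta+2}=\frac{\beta^2}{2(\beta+1)^2}\longrightarrow\frac12,\qquad
  \frac{Q(\beta)}{\beta+2}\longrightarrow\frac{\Lambda\mu_2^2}{4\mu_1\lambda}<\frac12 .
\]
So \eqref{main} fails at $k=\beta+2$ for large $\beta$. The ratio $\Lambda\mu_2^2/(\lambda\mu_1^2)$ exceeds $\mu_1^{-2}$, which can be made as close to $4$ as we like.

\subsection{The Second Moment}

For the SQN method, Assumptions~1 already imply \eqref{moment} for some finite $\gamma$, which may depend on $\beta$ and $w^1$. Corollary~\ref{cor} is therefore not vacuous.

To see this, take $\Sh$ to be a singleton. Each $\nabla f_i$ is then $\Lambda$-Lipschitz, so $\|g^k\|\le\max_i\|\nabla f_i(w^*)\|+\Lambda\|w^k-w^*\|$. Since $\frac\lambda2\|w^k-w^*\|^2\le F(w^k)-F(w^*)$, we have $\E\|g^k\|^2\le C(1+\phi_k)$ for a constant $C$. These expectations are finite because $w^k$ takes finitely many values. Inequality \eqref{descent}, which does not use \eqref{moment}, gives $1+\phi_{k+1}\le(1+C'/k^2)(1+\phi_k)$ for a constant $C'$. The product $\prod_k(1+C'/k^2)$ converges, so $\phi_k$ and $\E\|g^k\|^2$ are bounded.

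\section{Related Work}\label{related}

The eigenvalue bounds in \cite{BHNS} are proved by the technique of Liu and Nocedal \cite{LN}. One passes to the update formula for $H^{-1}$, bounds its trace from above, and combines this with a determinant identity to bound the smallest eigenvalue. The same route is taken in \cite{MR,MNJ}, and traces and determinants are still used in recent work \cite{Li}.

The shortest earlier proofs known to us avoid the determinant. Gower, Goldfarb and Richt\'arik \cite{GGR} run two norm recursions, one for $H$ and one for $H^{-1}$, the latter based on the Sherman--Morrison--Woodbury formula. Mannel, Aggrawal and Modersitzki \cite{MAM} also use both update formulas, in Hilbert space. Lotfi et al.\ \cite{Lotfi} instead analyze the eigenvalues of a single update. The proof of Lemma~\ref{lem} needs no second update formula and no quantitative estimate for an update.

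The ingredients of that proof are known. The argument for positive definiteness is the textbook one \cite[Chapter 6]{NW}, and invariance under rescaling is noted, for block updates, in \cite{GGR}. We have not seen them combined with compactness to prove the uniform bounds.

The lower bound in Lemma~\ref{lem2} is that of Zhao, Haskell and Tan \cite[Lemma 4]{ZHT}, whose upper bound is larger than ours by the factor $\kappa/(\kappa-1)$. Our proof of the upper bound uses the fact that a BFGS update preserves bounds relative to the matrix $A$. This goes back to Fletcher \cite{Fletcher}; see Rodomanov and Nesterov \cite[Lemma 2.1]{RN}.

The derivation of \eqref{rec} is standard and is the same as in \cite{BHNS}. Such recursions were studied by Chung \cite{Chung}, and the comparison with $q/k$ is a rearrangement of the induction of Nemirovski et al.\ \cite{NJLS}. Rakhlin, Shamir and Sridharan \cite{RSS} use strong convexity and the second moment bound to control the first iterate of stochastic gradient descent. Theorem~\ref{thm}(i) applies their idea to all indices up to $a+1$. Nguyen et al.\ \cite{Nguyen} point out that a global second moment bound contradicts strong convexity, and they prove growth bounds of the kind used at the end of section~\ref{constants}.

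\section{Final Remarks}\label{final}

The SQN matrices are uniformly well conditioned because each is produced by boundedly many continuous, scale invariant operations that preserve positive definiteness. The argument makes no use of how the directions $s_t$ are chosen or how often they are collected. It applies without change to any initialization and update with these properties, provided that $y_t=A_ts_t$ with $A_t\in\cA$. For any such method, Theorem~\ref{thm} gives the rate $O(1/k)$ under Assumptions~2 when $\beta>1/(2\mu_1\lambda)$.

\end{document}
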